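# On the Width of Robust Classifiers: Optimal Errors and the Limits of Gaussian Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact analyses of adversarial training mostly treat linear classifiers on Gaussian data, and rely on universality for their wider relevance. We determine when this reliance is justified. For a single-neuron teacher, i.i.d. input coordinates with a smooth law $\mu$, and $\ell_p$ attacks, we characterize the least robust error of any learner when the sample size is proportional to the dimension $d$. Models whose first layer has growing but sublinear width reach exactly the Gaussian optimum, whatever $\mu$ is. For every non-Gaussian $\mu$, any width proportional to $d$ does strictly better, and the gap can be arbitrarily close to $1/2$. Gaussian inputs are therefore the unique worst case. For all other inputs, optimal robustness needs linear width, although one neuron gives optimal accuracy. When data are scarce we find the optimal regularized classifier explicitly. It denoises each input coordinate using the score of $\mu$, and reduces to dual-norm shrinkage of the weights when $\mu$ is Gaussian.

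## 1 Introduction

A linear rule suffices to classify data labelled by a linear teacher. This has made linear models a natural laboratory for the theory of adversarial training. Vilucchio, Tsilivis, Loureiro and Kempe [1] computed their robust error on Gaussian data for many pairs of attack and regularization norms. They observed that the best weight penalty moves from $\ell_2$ towards the dual of the attack norm as the attack grows. They supported the Gaussian assumption by universality results, and asked what happens in nonlinear models.

Practice suggests that the answer matters. Robust networks benefit from extra width [7], and many defenses transform the input nonlinearly before classifying it [17]. A linear Gaussian theory shows neither effect. We therefore ask for the least robust error attainable with any architecture, regularizer and algorithm, and for what a model needs in order to attain it.

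Our **main contributions** are as follows.

1. We derive the exact limiting robust error of the best learner in three classes: halfspaces, models of sublinear width, and all classifiers. The first two limits do not depend on the input law. The third is a Gaussian problem in which a Sobolev norm replaces the dual norm of the weights.
2. We show that, for non-Gaussian inputs, Gaussian universality holds **if and only if the width is sublinear**. This is true at every sample complexity and attack strength. Halfspaces are optimal only for Gaussian inputs under Euclidean attacks.
3. We solve the limiting problem in two regimes. For scarce data, the optimal regularizer is the dual norm of the input gradient. For weak attacks, the gain from width is proportional to the excess Fisher information of the inputs.

### Further related work

**Exact asymptotics.** Sharp results on adversarially trained linear classifiers include [1, 2, 3]. The optimal clean error in our model is due to Barbier et al. [4], whose overlap theorem we use. Universality of empirical risk minimization is studied in [5], and its failure when the fitted scores are non-Gaussian in [6]. The failure found here has a different cause, since our pooled features remain asymptotically Gaussian.

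**Adversarial training.** For two Gaussian classes with equal covariance, the optimal robust classifier is linear [8, 9, 10]. We borrow the translation attack of [8], the plug-in strategy of [9] and the isoperimetric argument of [10]. We also use the convex relaxation of [11] and a first variation in the spirit of [22]. Input-gradient penalties are known as first-order approximations of adversarial training [16].

**Statistical learning theory.** Thresholding can beat linear rules on discrete inputs [12, 13], and this inspired the example behind Corollary 3.3. Known lower bounds on model size concern Lipschitz interpolation [14] or worst-case data [15]. Our bound concerns test error and applies to every smooth non-Gaussian input law. The proofs use Le Cam's local asymptotic normality [18]. They also use the freedom to alter a vector field in directions that a marginal does not see, an idea from Ball, Barthe and Naor [19].

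## 2 Setting Specification

We write $\gamma$ and $\Phi$ for the standard Gaussian density and distribution function.

**Assumption 2.1 (Input law).** The law $\mu$ has mean $0$, variance $1$, finite moments of all orders, and a positive $C^2$ density, also written $\mu$. Its score $s=\mu'/\mu$ satisfies $J=\int s^2\,d\mu<\infty$.

Standardized logistic laws and finite Gaussian mixtures qualify. The function
$$\chi_0(x)=-s(x)-x$$
is orthogonal to $1$ and $x$ in $L^2(\mu)$ and has squared norm $J-1$. Hence $J\ge1$, with equality only for the Gaussian.

**Assumption 2.2 (Data distribution).** The teacher is $w_\star\sim\mathcal N(0,I_d)$. Given $w_\star$, the $n$ training pairs $\mathcal S$ and the test pair are i.i.d., with
$$x\sim\mu^{\otimes d},\qquad y=\operatorname{sign}\big(\langle w_\star,x\rangle/\sqrt d+\tau\xi\big).$$
Here $\xi\sim\mathcal N(0,1)$ is independent noise and $\tau\ge0$.

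**Assumption 2.3 (High-dimensional limit).** We let $n/d\to\alpha\in(0,\infty)$. We fix $\varepsilon>0$ and $p\in(1,\infty]$, with dual exponent $r$. The attack radius is $\varepsilon_d=\varepsilon d^{1/p-1/2}$, the scale at which an attack moves the teacher's margin by order one.

For Gaussian $\mu$, this is the $\ell_p$ model of [1] with a Gaussian teacher. The robust error of a Borel classifier $f$ is
$$E_{\rm rob}(f)=\mathbb P\big(\exists\,\delta:\ \|\delta\|_p\le\varepsilon_d,\ f(x+\delta)\ne y\big).$$

### 2.1 Learners and width

A classifier has *width at most $m$* if $f(x)=F(Ux)$ for some $U\in\mathbb R^{m\times d}$ and some Borel $F$. This covers every network with $m$ first-layer neurons, whatever its depth and activations. Width $d$ imposes no restriction.

A learner may choose $U$ and $F$ from $\mathcal S$ in any measurable way, and knows $\mu,\tau,p,\varepsilon$. Let $E_d(m)$ be the infimum of $\mathbb E\,E_{\rm rob}$ over learners of width at most $m$. Let $E_d^{\rm lin}$ be the infimum over learners that output affine halfspaces. The latter class contains regularized linear adversarial training with every loss and regularizer.

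The sample size enters through one number. Put $j(t)=\gamma(t)^2/(\Phi(t)\Phi(-t))$, and let $q\in(0,1)$ be the unique solution of
$$\frac{q}{1-q}=\alpha I(q),\qquad I(q)=\frac{1}{1+\tau^2-q}\,\mathbb E\,j\Big(\xi\sqrt{\tfrac{q}{1+\tau^2-q}}\Big).\tag{1}$$
Set $\rho=\sqrt{q/(1+\tau^2)}$ and $\kappa=\rho/\sqrt{1-\rho^2}$. For every $\mu$, the optimal clean error tends to $\arccos(\rho)/\pi$, and a halfspace attains it.

## 3 Exact Asymptotics of Optimal Robust Learning

### 3.1 The limiting problem

Let $(A,X)\sim\gamma\otimes\mu$. Here $A$ stands for the estimated weight of a coordinate and $X$ for its value. Let $\mathcal H$ be the space of $\varphi\in L^2(\gamma\otimes\mu)$ with $\mathbb E[\varphi\mid A]=0$, with norm $\|\cdot\|$. The teacher is represented by $e(a,x)=ax$.

A *feature* is a finite sum of products $\theta(a)\psi(x)$, where $\theta\in L^2(\gamma)\cap L^r(\gamma)$ and $\psi$ is centered and $C^2$ with bounded $\psi',\psi''$. Write $\mathcal F\subset\mathcal H$ for the features, and $\mathcal F_1$ for the linear features $\theta(a)x$. Define
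$$N(\varphi)=\|\partial_x\varphi\|_{L^r(\gamma\otimes\mu)}.$$
On $\mathcal F_1$ this is the dual norm $\|\theta\|_r$ of the weights.

Now let $V$ be a finite-dimensional Euclidean space, let $K\subset V$ be compact, convex and symmetric, and let $h\in V$ have $\|h\|<1$. Take $G$ standard Gaussian in $V$ and $Y\in\{\pm1\}$ with
$$\mathbb P(Y=1\mid G)=\eta_h(G):=\Phi\big(\langle h,G\rangle/\sqrt{1-\|h\|^2}\big).$$
Equivalently, $Y=\operatorname{sign}Z$, where $Z$ is standard, jointly Gaussian with $G$, and $\mathbb E[ZG]=h$. Put
$$\mathcal R(V,K,h)=\inf_F\ \mathbb P\big(\exists\,k\in K:\ F(G+k)\ne Y\big).$$

For a finite-dimensional $V\subset\mathcal F$ with orthogonal projection $\Pi_V$, define
$$K_V=\{k\in V:\langle k,\varphi\rangle\le\varepsilon N(\varphi)\ \ \forall\varphi\in V\},\qquad h_V=\rho\,\Pi_Ve,\qquad \mathcal R(V)=\mathcal R(V,K_V,h_V).$$
In this problem, thresholding a linear feature at $b$ has error
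$$\ell(\theta,b)=\mathbb P\big(Y(\langle\theta x,G\rangle-b)\le\varepsilon\|\theta\|_r\big).$$
The three limiting errors are
$$\mathcal E_{\rm lin}=\inf_{\theta,b}\ell(\theta,b),\qquad \mathcal E_{\rm G}=\inf_{V\subset\mathcal F_1}\mathcal R(V),\qquad \mathcal E_\mu=\inf_{V\subset\mathcal F}\mathcal R(V).$$
Clearly $\mathcal E_\mu\le\mathcal E_{\rm G}\le\mathcal E_{\rm lin}$, and only $\mathcal E_\mu$ depends on $\mu$.

### 3.2 Results

Assumptions 2.1–2.3 are in force throughout.

**Theorem 3.1 (Limiting optimal errors).** *As $d\to\infty$:*

1. *$E_d^{\rm lin}\to\mathcal E_{\rm lin}$.*
2. *$E_d(m_d)\to\mathcal E_{\rm G}$ whenever $m_d\to\infty$ and $m_d=o(d)$.*
3. *$E_d(d)\to\mathcal E_\mu$. For Gaussian $\mu$, $\mathcal E_\mu=\mathcal E_{\rm G}$.*

*Each limit is attained, to any fixed accuracy, by a learner that trains in time $O(nd)$.*

This learner first estimates the weights $a\in\mathbb R^d$ by message passing. It then applies a fixed function to finitely many pooled features
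$$W(\varphi)=\frac1{\sqrt d}\sum_{j=1}^d\varphi(a_j,x_j).\tag{2}$$
The result is a network with $O(d)$ hidden units.

**Theorem 3.2 (Strict separations).**

1. *If $\mu$ is not Gaussian, there is $c>0$ such that for every $\beta\in(0,1]$,*
$$\limsup_{d\to\infty}E_d(\lfloor\beta d\rfloor)\le\mathcal E_{\rm G}-c\beta .$$
*In particular $\mathcal E_\mu<\mathcal E_{\rm G}$. Moreover, for $m_d\to\infty$, we have $E_d(m_d)\to\mathcal E_{\rm G}$ if and only if $m_d=o(d)$.*
2. *$\mathcal E_{\rm G}=\mathcal E_{\rm lin}$ if and only if $p=2$.*

**Corollary 3.3 (The gap can be maximal).** *Let $\tau=0$. For every $p$ and $\zeta>0$ there are $\alpha$, $\varepsilon$ and $\mu$ with $\mathcal E_\mu\le\zeta$ and $\mathcal E_{\rm G}\ge\frac12-\zeta$.*

*Remark.* Shifting the input by $(\theta_j/\sqrt d)_j$ changes its likelihood through $\sum_j\theta_j(x_j+\chi_0(x_j))/\sqrt d$. The linear part imitates a change of signal. The $\chi_0$ part is a trace that the attack leaves on non-Gaussian data, and a classifier that reads it can partly undo the attack. Lemma A.4 shows that no $o(d)$ linear measurements can read this trace.

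Theorem 3.1 is proved in Appendix A, and the other two results in Appendix B.

## 4 Which Regularization Is Optimal?

For $\lambda>0$, consider
$$\Gamma(\varphi)=\tfrac12\|\varphi-e\|^2+\lambda N(\varphi),\qquad\varphi\in\mathcal F.\tag{3}$$
By strong convexity, all minimizing sequences converge in $\mathcal H$ to the same limit $\varphi_\lambda$. When data are scarce, this regularized fit is optimal among all learners to leading order.

**Theorem 4.1 (Scarce data).** *Let $\bar\rho=\rho\sqrt{2/\pi}$ and $\lambda=\varepsilon/\bar\rho$. For an absolute constant $C$,*
$$\big|\mathcal E_\mu-\Phi(-\bar\rho\,\|\varphi_\lambda\|)\big|\le C\alpha^{3/2}.$$
*If $\varphi_\lambda\neq0$, the classifier $\operatorname{sign}W(\varphi)$, with $\varphi$ a near-minimizer of (3), attains this error to the same precision.*

By (1), $\bar\rho$ is of order $\sqrt\alpha$. The theorem therefore identifies the $\sqrt\alpha$ term of $\frac12-\mathcal E_\mu$ as $\alpha\to0$ at fixed $\lambda$.

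**Proposition 4.2 (The optimal feature).**

1. *For $p=\infty$,*
$$\varphi_\lambda(a,\cdot)=\operatorname{sign}(a)\operatorname{Iso}\big(|a|x+\lambda s(x)\big),$$
*where $\operatorname{Iso}$ is the $L^2(\mu)$ projection onto nondecreasing functions. If $\mu$ is symmetric and $-s(x)/x$ is nonnegative and nonincreasing on $(0,\infty)$, this equals $\operatorname{sign}(ax)\,(|ax|-\lambda|s(x)|)_+$.*
2. *For $p=2$, either $\varphi_\lambda=0$ or $\varphi_\lambda=a\,(1-t\mathsf L)^{-1}x$ for some $t>0$. Here $\mathsf L=\partial_x^2+s\,\partial_x$ generates the Langevin diffusion of $\mu$.*

For Gaussian inputs, the first formula is $\operatorname{sign}(a)(|a|-\lambda)_+\,x$. This is $\ell_1$ shrinkage of the weights, in agreement with the preference for $\ell_1$ found in [1]. For logistic inputs the score is bounded, so no weight is discarded and small inputs are suppressed instead. The second formula averages the input over a Langevin diffusion run for an exponential time, which is a form of diffusion purification [17].

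At arbitrary sample complexity, the limit is explicit for weak attacks.

**Theorem 4.3 (Weak attacks).** *Let $n_r=\|A\|_r$ and $c_r=\mathbb E|A|^{2r-2}/n_r^{2r-2}$. For fixed $\alpha$, as $\varepsilon\to0$,*
$$\mathcal E_\mu=\frac{\arccos\rho}{\pi}+\frac{n_r}{\sqrt{2\pi}}\,\varepsilon+\Big(\frac{\kappa n_r^2}{2\pi}-\frac{c_rJ-n_r^2}{4\kappa}\Big)\varepsilon^2+o(\varepsilon^2).$$
*For $p\in\{2,\infty\}$, the gain from linear width is therefore*
$$\mathcal E_{\rm G}-\mathcal E_\mu=\frac{J-1}{4\kappa}\,\varepsilon^2+o(\varepsilon^2).$$

The proofs are in Appendix C.

## 5 Conclusion

In the teacher–student model, Gaussian calculations give the correct optimal robust error at sublinear width. At linear width they overestimate it for every non-Gaussian input law that we consider. Dual-norm weight regularization is the linear case of a penalty on input gradients, and on non-Gaussian data the wider class is needed for optimality.

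The formula for $\mathcal E_\mu$ is variational, and we have evaluated it only in the regimes of Section 4. The exact error at width $\beta d$ with $0<\beta<1$ remains open, as does the case of dependent coordinates. We have also not shown that gradient-based adversarial training finds the optimal classifier.

# Appendix

## A Sharp High-Dimensional Limits

### A.1 Reduction to known weights

We use two published results.

**Overlap** ([4], Theorem 2 and Appendix B.2). Let $w^1,w^2$ be independent posterior draws. Then $|\langle w^1,w^2\rangle|/d$ converges in probability to the maximizer of
$$\tfrac12\big(q+\log(1-q)\big)+\alpha\Psi_{\rm out}(q)$$
on $[0,1]$, provided the maximizer is unique. For our labels, $\Psi_{\rm out}$ is bounded and convex, with $2\Psi_{\rm out}'=I$. The result allows i.i.d. standardized design entries with a finite third moment.

**State evolution** ([20], and [21] for non-Gaussian entries). Consider a fixed number of approximate message passing (AMP) steps with Lipschitz coordinatewise nonlinearities and nondegenerate state evolution. The empirical law of the iterates converges in Wasserstein-2 distance to the state evolution law. The limit is the same for all i.i.d. standardized designs with finite moments.

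For $a\in\mathbb R^d$, let $\mathcal D_a$ be the law with $x\sim\mu^{\otimes d}$ and $\mathbb P(y=1\mid x)=\Phi(\kappa\langle a,x\rangle/\sqrt d)$. Let $\mathcal D_{\mathcal S}$ be the law of the test pair given $\mathcal S$.

**Lemma A.1.** *Let $\bar w=\mathbb E[w_\star\mid\mathcal S]$ and $a=\bar w/\sqrt q$. In probability, the empirical law of $a$ tends to $\gamma$ in Wasserstein-2 distance, and $\mathrm{TV}(\mathcal D_{\mathcal S},\mathcal D_a)\to0$. The normalized $t$-th AMP iterate has the same properties, up to a total variation error that vanishes as $t\to\infty$.*

*Proof.* The Mills ratio $\int_0^\infty e^{-tu-u^2/2}du$ is log-convex. Hence $j$ is even and log-concave, so $(1-q)I(q)$ is nonincreasing. The derivative of the potential has the sign of $\alpha(1-q)I(q)-q$, and the potential tends to $-\infty$ at $1$. Thus (1) has a unique solution, which is the unique maximizer.

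Let $q_0=0$ and $q_{t+1}/(1-q_{t+1})=\alpha I(q_t)$. Since $I$ is increasing, $q_t\uparrow q$. With $\mathbf X$ the design matrix divided by $\sqrt d$, run
$$\omega^t=\mathbf X\hat w^t-(1-q_t)g^{t-1},\qquad g^t=g_t(y,\omega^t),\qquad \hat w^{t+1}=(1-q_{t+1})\big(\mathbf X^\top g^t+\alpha I(q_t)\hat w^t\big)$$
from $\hat w^0=0$ and $g^{-1}=0$. Here $g_t(y,\omega)=\partial_\omega\log\Phi(y\omega/\sqrt{1+\tau^2-q_t})$. This is Bayes AMP. Its state evolution law for $(w_\star,\hat w^t)$ is centered Gaussian with variances $1,q_t$ and covariance $q_t$ [4, Section 2.4].

The label is discontinuous in $z=\mathbf Xw_\star$, so we apply the cited theorem after smoothing. Clip $g_t$ at $\pm M$ and multiply it by $\min(1,M|z+\tau\xi|)$. The resulting AMP is Lipschitz, and its coefficients and state evolution converge to the original ones as $M\to\infty$. Along its iterates, the mean square difference between the two nonlinearities vanishes as $d\to\infty$ and then $M\to\infty$. Since $\|\mathbf X\|_{\rm op}=O_P(1)$ and $g_t$ is Lipschitz in $\omega$, induction on $t$ transfers the limit to the original iterates.

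Conditioning on $\mathcal S$ gives $\langle\bar w,\hat w^t\rangle/d\to q_t$. By the overlap theorem, it also gives $\|\bar w\|_2^2/d\le q+o_P(1)$. Therefore
$$\|\bar w-\hat w^t\|_2^2/d\le q-q_t+o_P(1).\tag{4}$$
This proves the claim on the empirical law, and $\|\bar w\|_2^2/d\to q$. It follows that $\langle w^1,w^2\rangle/d\to q$, and then $\langle w^1,\bar w\rangle/d\to q$.

The mean square difference between the label probabilities under $\mathcal D_{\mathcal S}$ and $\mathcal D_a$ equals
$$\mathbb E\prod_{l=1,2}\Big(\mathbf 1\{\langle w^l,x\rangle/\sqrt d+\tau\xi_l>0\}-\Phi\big(\kappa\langle a,x\rangle/\sqrt d\big)\Big).$$
By Lindeberg's theorem, the projections on $w^1,w^2,a$ converge to $\sqrt q\,z_0+\sqrt{1-q}\,z_l$ for $l=1,2$, and to $z_0$, where $z_0,z_1,z_2$ are independent standard Gaussians. Given $z_0$, the limiting factors are independent and centered, so the expectation tends to zero. Finally, (4) gives the statement for $\hat w^t/\sqrt{q_t}$. ∎

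Given $\mathcal S$, the expected robust error is the probability of an event under $\mathcal D_{\mathcal S}$. It therefore suffices to prove our limits under $\mathcal D_a$, for every deterministic sequence $a$ whose empirical law tends to $\gamma$ in Wasserstein-2 distance. Fix such a sequence.

Call a function *step* if it is a finite sum of products $\theta(a)\psi(x)$ in which $\theta$ is constant on the cells of a finite partition into intervals of positive length. For $e$ and finitely many step elements of $\mathcal H$, the sums (2) converge jointly to a Gaussian vector with covariance $\langle\cdot,\cdot\rangle$. For a finite-dimensional step space $V$, define $G_d(x)\in V$ by $\langle G_d,\varphi\rangle=W(\varphi)$.

### A.2 Comparing Gaussian problems

For Borel $u:V\to[0,1]$, put
$$R(u;K,h)=\mathbb E\Big[\eta_h(G)\sup_{k\in K}\big(1-u(G+k)\big)+\big(1-\eta_h(G)\big)\sup_{k\in K}u(G+k)\Big].$$
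Since $R(u)=\int_0^1R(\mathbf 1_{u>t})\,dt$, the infimum over $u$ is $\mathcal R(V,K,h)$.

**Lemma A.2.** *Let $\|h\|,\|h'\|\le\rho$.*

1. *$|R(u;K,h)-R(u;K,h')|\le C_\rho\|h-h'\|$.*
2. *If $M:V\to V'$ is a linear contraction with $MK\subset K'$, then $\mathcal R(V,K,h)\le\mathcal R(V',K',Mh)$.*
3. *The infimum over $u$ is unchanged if $u$ is required to be Lipschitz. It is also unchanged if $K$ is replaced by a countable dense subset $K_0$.*
4. *$\mathcal R(V)$ is nonincreasing in $V$, and step spaces suffice in the definitions of $\mathcal E_{\rm G}$ and $\mathcal E_\mu$.*

*Proof.* (1) The map $h\mapsto h/\sqrt{1-\|h\|^2}$ is Lipschitz on the ball of radius $\rho$. Hence $\mathbb E|\eta_h-\eta_{h'}|\le C_\rho\|h-h'\|$.

(2) Given $u$ on $V'$, set $u_M(g)=\mathbb E\,u(Mg+(I-MM^*)^{1/2}G')$ with $G'$ an independent standard Gaussian. At $g=G$ the argument is standard Gaussian and has covariance $Mh$ with $Z$. Moving the suprema inside the expectation gives $R(u_M;K,h)\le R(u;K',Mh)$.

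(3) Take $M=tI$ with $t<1$. Then $u_M$ is Lipschitz, and
$$R(u_M;K,h)\le R(u_M;K/t,h)=R(u_M;K_0/t,h)\le R(u;K_0,th).$$
Let $t\to1$ and use (1).

(4) Suppose a linear map $L:V\to V'$ contracts both $\|\cdot\|$ and $N$. Then $L^*K_{V'}\subset K_V$, so $\mathcal R(V')\le\mathcal R(V,K_V,L^*h_{V'})$. Taking an inclusion gives monotonicity. For the second claim, approximate a basis of $V$ by step features in both norms, and rescale the resulting map by $1-o(1)$. Then $L^*h_{V'}\to h_V$, and (1) applies. ∎

### A.3 Upper bounds

Let $V\subset\mathcal F$ be a step space. For unit $\varphi\in V$, the first-order Taylor remainder in $x$ is at most $C\min(|\delta_j|,\delta_j^2)$. By Hölder's inequality, an admissible attack increases $W(\varphi)$ by at most
$$\varepsilon\Big(\frac1d\sum_j|\partial_x\varphi(a_j,x_j)|^r\Big)^{1/r}+\frac{C}{\sqrt d}\sum_j|\delta_j|^{\min(p,2)}.$$
The first term tends to $\varepsilon N(\varphi)$ in probability, uniformly on the unit sphere of $V$. The second is $O(d^{-1/2})$ if $p\ge2$ and $O(d^{(1-p)/2})$ if $p<2$. Since $\varepsilon N$ is the support function of $K_V$,
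$$\sup_{\|\delta\|_p\le\varepsilon_d}\operatorname{dist}\big(G_d(x+\delta)-G_d(x),\,K_V\big)\to0\quad\text{in probability}.$$
Also $(G_d,y)$ converges in law to $(G,Y)$ with $h=h_V$.

Take a nearly optimal Lipschitz $u$. Choose $t$ with $R(\mathbf 1_{u>t})\le R(u)$ that is an atom of neither $\sup_ku(G+k)$ nor $\inf_ku(G+k)$. The classifier that predicts $+1$ when $u(G_d)>t$ then has limiting robust error at most $R(u)$.

If $V\subset\mathcal F_1$, this classifier has width at most $\dim V$. This proves the upper bounds in parts 2 and 3 of Theorem 3.1. Thresholding $W(\theta x)$ for step $\theta$ proves the one in part 1. The training time follows from Lemma A.1.

### A.4 A lower bound principle

Encode classifiers $f_d$ as $\{0,1\}$-valued functions. Let $V\subset\mathcal H$ be a finite-dimensional step space, and let $K\subset V$ be compact, convex and symmetric.

**Lemma A.3.** *Suppose that for each $k$ in a countable dense set $K_0\subset K$ there are maps $\Psi_k:\mathbb R^d\to\mathbb R^d$ such that:*

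- *(a) $\mathbb P(\|\Psi_kx-x\|_p\le\varepsilon_d)\to1$.*
- *(b) $G_d(\Psi_kx)-G_d(x)\to k$ in probability.*
- *(c) The law of $\Psi_kx$ has a density $L_d$ relative to $\mu^{\otimes d}$, with*
$$\log L_d=W(k)-\tfrac12\|k\|^2+W(k')-\tfrac12\|k'\|^2+o_P(1).$$
*Here $k'\in\mathcal H$ is step, and $W(k')$ is asymptotically independent of $(G_d,f_d)$.*

*Then $\liminf E_{\rm rob}(f_d)\ge\mathcal R(V,K,\rho\Pi_Ve)-C_\rho\|e-\Pi_Ve\|$.*

*Proof.* Pass to a subsequence that attains the lower limit and on which $(G_d,f_d)$ converges in law to $(G,\mathsf f)$. Put $u(G)=\mathbb E[\mathsf f\mid G]$. Both $L_d$ and its limit in law have mean one, so $L_d$ is uniformly integrable. For bounded Lipschitz $g$, conditions (b) and (c) give
$$\begin{aligned}\mathbb E\big[f_d(\Psi_kx)\,g(G_d(x))\big]&=\mathbb E\big[f_d\,g(G_d-k)L_d\big]+o(1)\\&\to\mathbb E\big[u(G)g(G-k)e^{\langle k,G\rangle-\|k\|^2/2}\big]=\mathbb E\big[u(G+k)g(G)\big].\end{aligned}\tag{5}$$

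Let $h=\rho\Pi_Ve$. The label probability $\Phi(\kappa W(e))$ is within $C_\rho\|e-\Pi_Ve\|+o(1)$ of $\eta_h(G_d)$ in $L^1$. Up to this error, (a) bounds the robust error from below, for each finite $K_1\subset K_0$, by
$$\mathbb E\Big[\eta_h(G_d)\max_{k\in K_1}\big(1-f_d(\Psi_kx)\big)+\big(1-\eta_h(G_d)\big)\max_{k\in K_1}f_d(\Psi_kx)\Big].$$
In any joint limit, (5) says that $f_d(\Psi_kx)$ has conditional mean $u(G+k)$ given $G$. Conditional Jensen therefore bounds the limit from below by $R(u;K_1,h)$. Let $K_1\uparrow K_0$ and use Lemma A.2(3). ∎

### A.5 Sublinear width

**Lemma A.4.** *Let $P=P_d$ be orthogonal projections of rank $m=o(d)$. Let $\theta$ be step, and let $\chi\in L^2(\mu)$ be orthogonal to $1$ and $x$. Put $W=W(\theta\chi)$ and $\sigma=\|\theta\chi\|$. Then for every $t$,*
$$\sup_{|g|\le1}\Big|\mathbb E\big[g(Px)\big(e^{itW}-e^{-t^2\sigma^2/2}\big)\big]\Big|\to0,$$
*where the supremum runs over Borel functions.*

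*Proof.* Write $Db=-(b'+sb)=-(\mu b)'/\mu$. A function orthogonal to $Db$ for all $b\in C_c^2$ has zero distributional derivative. So these functions are dense among the centered ones. Since $\mathbb E[X\,Db]=\mathbb Eb$, we may assume by $L^2$ approximation that $\chi=Db$ with $b\in C_c^2$ and $\mathbb Eb=0$.

For a vector field $U$, let $\mathbf DU=-\sum_j(\partial_jU_j+s(x_j)U_j)$. Define $B_j=\theta(a_j)b(x_j)/\sqrt d$, so that $\mathbf DB=W$. The $B_j$ are independent and centered, and hence
$$\mathbb E\|PB\|_2^2=\sum_jP_{jj}\,\mathbb EB_j^2\le Cm/d.$$
Moreover,
$$\mathbf D(PB)=\sum_jP_{jj}\,DB_j-\sum_{i<j}P_{ij}\big(s(x_i)B_j+s(x_j)B_i\big).$$
The summands are mutually orthogonal. Using $J<\infty$, we obtain
$$\mathbb E\big(\mathbf D(PB)\big)^2\le\frac Cd\sum_{i,j}P_{ij}^2=\frac{Cm}d.$$

Now take $U=B-PB$. Since $PU=0$, integration by parts produces no derivative of $g$:
$$\mathbb E\big[g(Px)e^{itW}\,\mathbf DU\big]=it\,\mathbb E\big[g(Px)e^{itW}\langle U,\nabla W\rangle\big].$$
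This holds for smooth compactly supported $g$. Both sides are integrals of $g$ against finite measures, so it holds for all bounded Borel $g$.

We have $\mathbf DU=W+o_{L^2}(1)$. Since $\|\nabla W\|_2\le C$, we also have
$$\langle U,\nabla W\rangle=\frac1d\sum_j\theta(a_j)^2b(x_j)\chi'(x_j)+o_{L^2}(1)=\sigma^2+o_{L^2}(1),$$
where we used $\mathbb E[b\chi']=\mathbb E\chi^2$. Thus $H(t)=\mathbb E[g(Px)e^{itW}]$ satisfies $H'(t)=-t\sigma^2H(t)+o(1)$, uniformly over $g$ and over bounded $t$. Integrating proves the claim. ∎

*Lower bound in Theorem 3.1(2).* Fix a finite partition into intervals. Let $V$ consist of all $\theta x$ with $\theta$ constant on its cells, so that $K_V=\{\theta x\in V:\|\theta\|_p\le\varepsilon\}$. For $k=\theta x$ with $\|\theta\|_p<\varepsilon$, take
$$(\Psi_kx)_j=x_j+\theta(a_j)/\sqrt d.$$
Conditions (a) and (b) are immediate.

A $C^1$ location family with finite Fisher information is locally asymptotically normal [18, Theorem 7.2 and Example 7.8]. Applied on each cell, this gives
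$$\log L_d=W(-\theta s)-\tfrac12\|\theta s\|^2+o_P(1).$$
Now $-\theta s=k+k'$, where $k'=\theta\chi_0$ is orthogonal to $k$. If $f_d$ has width $o(d)$, then $(G_d,f_d)$ is a function of $P_dx$ for a projection of rank $o(d)$. Lemma A.4 then gives (c).

By Lemma A.3, $\liminf E_{\rm rob}(f_d)\ge\mathcal E_{\rm G}-C_\rho\|e-\Pi_Ve\|$. Refining the partition removes the error term.

For Gaussian $\mu$ we have $k'=0$, so the same bound holds at every width. Together with part 3, this gives $\mathcal E_\mu=\mathcal E_{\rm G}$ in that case. ∎

### A.6 Arbitrary width

A wide classifier can detect translations, so the adversary must use perturbations that depend on the input. We need to smooth these perturbations without enlarging them or losing the signal. Below, $D$ acts on the variable $x$.

**Lemma A.5.** *For every $\zeta>0$ there are finitely many step features $\varphi_l$, and step functions $v_l$ that are $C_c^2$ in $x$, such that the operators*
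$$T\varphi=\sum_l\langle Dv_l,\varphi\rangle\,\varphi_l\ \ \text{on }\mathcal H,\qquad Qg=\sum_l\mathbb E[v_lg]\,\partial_x\varphi_l\ \ \text{on }L^r(\gamma\otimes\mu)$$
*satisfy $\|T\|\le1$, $\|Q\|<1$ and $\|T^*e-e\|\le\zeta$.*

*Proof.* We first work in $x$ alone. Fix a large $B$ and a small $\iota>0$. The hazard rate $\mu(z)/\mu([z,\infty))$ has infinite integral at $+\infty$. So there is a bounded random variable $L_+\ge B$ whose density is at most $\iota$ times this rate. Choose $L_-\le-B$ in the same way for the left tail.

Let $[x]$ denote $x$ clipped to $[L_-,L_+]$. With $L_\pm$ independent of $X$, the variable $[X]$ has compact support and density at most $(1+\iota)\mu$. Take an independent $\Xi$ with a smooth even density $\omega$, supported so close to zero that $[X]+\Xi$ has density at most $(1+2\iota)\mu$. Define
$$T_0\psi(x)=\mathbb E\,\psi([x]+\Xi)-\mathbb E\,\psi([X]+\Xi),\qquad Q_0g(x)=\mathbb E\big[g([x]+\Xi)\,\mathbf 1_{L_-<x<L_+}\big].$$
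By Jensen's inequality, their norms on $L^2(\mu)$ and $L^r(\mu)$ respectively are at most $1+2\iota$. Also $\|T_0x-x\|^2\le\mathbb E[X^2;|X|>B]$.

With $t_0(x,z)=\mathbb P(L_-<x<L_+)\,\omega(x-z)$, we have
$$Q_0g(x)=\int t_0(x,z)g(z)\,dz,\qquad (T_0\psi)'(x)=-\int\partial_zt_0(x,z)\psi(z)\,dz.$$
Replace $t_0$ by the finite sum $\sum_lb_l(x)t_0(x_l,z)$, where $(b_l)$ is a fine smooth partition of unity and $x_l\in\operatorname{supp}b_l$. As the mesh shrinks, the kernel and its $z$-derivative converge uniformly, with supports in a fixed compact set. Both operators therefore converge in norm. The approximants have the required form, with $v_l=t_0(x_l,\cdot)/\mu$ and $\varphi_l$ the centered primitive of $b_l$.

Finally, compose with conditional expectation on a fine interval partition in $a$, and divide by $1+3\iota$. The norm bounds hold, and $\|Te-e\|$ can be made arbitrarily small. The last claim follows from $\|T^*e-e\|^2\le2-2\langle e,Te\rangle$. ∎

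*Lower bound in Theorem 3.1(3).* Let $V=\operatorname{span}(\varphi_l)$, $V'=\operatorname{span}(Dv_l)$ and $K'=T^*K_V$. Since $T^*h_V=\rho T^*e$ and $\|e-\Pi_{V'}e\|\le\zeta$, Lemma A.2 gives
$$\mathcal E_\mu\le\mathcal R(V)\le\mathcal R(V',K',\rho T^*e)\le\mathcal R(V',K',\rho\Pi_{V'}e)+C_\rho\zeta.\tag{6}$$

We verify Lemma A.3 for $(V',K')$. Let $k=T^*k_0$ with $k_0\in K_V$. By Hahn–Banach there is $\delta$ with $\|\delta\|_{L^p}\le\varepsilon$ and $\langle k_0,\varphi\rangle=\mathbb E[\delta\,\partial_x\varphi]$ for all $\varphi\in V$. Then
$$v=Q^*\delta=\sum_l\langle k_0,\varphi_l\rangle v_l$$
satisfies $\|v\|_{L^p}<\varepsilon$ and $Dv=k$.

Let $\Psi_k$ be the coordinatewise inverse of $x_j\mapsto x_j-v(a_j,x_j)/\sqrt d$, which is a diffeomorphism for large $d$. It moves coordinate $j$ by $v(a_j,x_j)/\sqrt d+O(1/d)$, so (a) follows from the law of large numbers.

Each $\chi\in V'$ is $C^1_c$ in $x$. The attack changes $W(\chi)$ by
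$$\frac1d\sum_j(v\,\partial_x\chi)(a_j,x_j)+o(1)\ \to\ \mathbb E[v\,\partial_x\chi]=\langle k,\chi\rangle,$$
which is (b).

The density $L_d$ is the product of the factors
$$\frac{\mu(x_j-v/\sqrt d)}{\mu(x_j)}\Big(1-\frac{\partial_xv}{\sqrt d}\Big)=1+\frac{k(a_j,x_j)}{\sqrt d}+O(1/d).$$
The remainders are independent and centered, so their sum vanishes in probability. Taking logarithms gives (c) with $k'=0$.

Lemma A.3 and (6) now give $\liminf E_{\rm rob}(f_d)\ge\mathcal E_\mu-2C_\rho\zeta$ for every sequence of classifiers. Let $\zeta\to0$. ∎

### A.7 Halfspaces

First, $\mathcal E_{\rm lin}<\frac12$. Indeed, for $\theta(a)=a$ and $t=\varepsilon\|A\|_r$,
$$\ell(\theta,b)=\tfrac12-\int_{b+t}^\infty\gamma(z)\Phi(\kappa z)\,dz+\int_{b-t}^\infty\gamma(z)\Phi(-\kappa z)\,dz.$$
As $b\to\infty$, the logarithms of the two integrals are asymptotic to $-b^2/2$ and $-(1+\kappa^2)b^2/2$.

Now consider halfspaces $\operatorname{sign}(\langle v,x\rangle-b_d)$ with $\|v\|_2=1$, passing to subsequences as needed. Constant classifiers, and sequences with $|b_d|\to\infty$ or $\varepsilon_d\|v\|_r\to\infty$, have limiting error at least $\frac12$. So assume that $b_d\to b$ and that $\varepsilon_d\|v\|_r$ converges.

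Obtain $v'$ by zeroing the entries with $|v_j|>d^{-1/4}$. There are at most $\sqrt d$ of them, so these coordinates contribute negligibly to $W(e)$. Let the empirical law of $(a_j,\sqrt d\,v_j')$ converge to $(A,\Theta)$, and put $\theta=\mathbb E[\Theta\mid A]$. Fatou's lemma and uniform integrability of $(a_j^2)$ give
$$\varepsilon\|\theta\|_r\le\lim\varepsilon_d\|v\|_r,\qquad\|\theta\|_2\le\lim\|v'\|_2,\qquad\langle v',a\rangle/\sqrt d\to\mathbb E[A\theta].$$
By Lindeberg's theorem, $(\langle v,x\rangle,y)$ converges in law to $(\langle\theta x,G\rangle+\Xi,Y)$, with $\Xi$ independent of $(G,Y)$.

The first coordinate of this limit has no atoms. Indeed, integration by parts gives $|\mathbb E\psi'(\langle v,x\rangle)|\le\sqrt J\|\psi\|_\infty$, which bounds the density of $\langle v,x\rangle$ by $\sqrt J$. Hence
$$\liminf E_{\rm rob}\ge\mathbb E\,\ell(\theta,b-\Xi)\ge\mathcal E_{\rm lin}.$$
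This completes the proof of Theorem 3.1. Applied to halfspaces whose errors tend to $\mathcal E_{\rm lin}$, the same inequality shows that the infimum defining $\mathcal E_{\rm lin}$ is attained. ∎

## B Strict Separations

### B.1 Linear width beats the Gaussian value

Let $c_0=(\frac12-\mathcal E_{\rm G})/2>0$. Fix a unit step feature $v=\theta_0x$ with $C_\rho\|e-v\|\le c_0/2$, and put $b_0=\varepsilon/\|\theta_0\|_p$. By Hölder's inequality, $b_0v\in K_V$ whenever $v\in V\subset\mathcal F_1$.

**Lemma B.1.** *There is $c_1>0$ such that, for all such $V$ with $\mathcal R(V)<\frac12-c_0$ and all $\lambda\in(0,1)$,*
$$\mathcal R(V,\lambda K_V,h_V)\le\mathcal R(V)-c_1(1-\lambda).$$

*Proof.* Let $F$ have robust error at most $\frac12-c_0$ against $K_V$. Put $B=\{F=-1\}+\lambda K_V$ and $B'=\{F=-1\}+K_V$. Choose $L$ with $\mathbb P(|\xi|>L)\le c_0/4$.

Write $G=zv+G^\perp$, and on each line parallel to $v$ consider the segment $|z|\le L$. Call the line *mixed* if its segment meets both $B$ and the complement of $B'$. On any other segment, either all negative examples or all positive examples are robust errors.

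Replace $h_V$ by $\rho v$, which changes the error by at most $c_0/2$. Each unmixed line then has conditional error at least $\frac12-c_0/8$. So mixed lines have probability at least $3c_0/4$. Those that also satisfy $|\langle h_V,G^\perp\rangle|\le L$ have probability at least $c_0/2$.

By convexity, $B'$ contains $B+(1-\lambda)[-b_0,b_0]v$. On a mixed segment, the distance to $B$ along the line therefore takes the value $0$ and a value at least $(1-\lambda)b_0$. This distance is $1$-Lipschitz, so $B'\setminus B$ occupies length at least $(1-\lambda)b_0$ in the segment.

Returning to the labels given by $h_V$, shrinking the attack reduces the error of $F$ by at least
$$\mathbb P(Y=1,\ G\in B'\setminus B)\ge\frac{c_0}2\,\gamma(L)\,\Phi\Big(\frac{-2L}{\sqrt{1-\rho^2}}\Big)\,b_0\,(1-\lambda).$$
Take $F$ nearly optimal. ∎

*Proof of Theorem 3.2(1).* Since $\chi_0\ne0$, some function in $C_c^\infty$ has negative inner product with $\chi_0$. Subtract its projection on $\operatorname{span}(1,x)$ and call the result $\chi$. Then $\chi\perp1,x$, its derivatives are bounded, and $\mathbb E\chi'=\mathbb E[\chi_0\chi]<0$.

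Take a nearly optimal step space $V\subset\mathcal F_1$ containing $v$. Let $\Omega$ be a finite union of intervals that takes a fraction $\beta/2$ of the Gaussian mass of each cell. For small $t>0$, define
$$L_t(\theta x)=\theta(a)\,\frac{x+t\,\mathbf 1_\Omega(a)\chi(x)}{z_t},\qquad z_t^2=1+\tfrac\beta2t^2\,\mathbb E\chi^2.$$
This map is an isometry on $V$. It satisfies $\langle e,L_t\varphi\rangle=\langle e,\varphi\rangle/z_t$ and $N(L_t\varphi)=\lambda_tN(\varphi)$, where
$$\lambda_t=z_t^{-1}\Big(1-\tfrac\beta2+\tfrac\beta2\,\mathbb E|1+t\chi'|^r\Big)^{1/r}=1+\tfrac\beta2\,t\,\mathbb E\chi'+O(\beta t^2).$$
Thus the attack shrinks at first order in $t$, while the signal shrinks only at second order. Lemmas A.2(1) and B.1 give
$$\mathcal R(L_tV)=\mathcal R(V,\lambda_tK_V,h_V/z_t)\le\mathcal R(V)-\tfrac{c_1}2\,\beta t\,|\mathbb E\chi'|+C\beta t^2.$$
The constants do not depend on $V$ or $\beta$. A fixed small $t$ therefore gains $c\beta$.

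The classifier of Section A.3 built on $L_tV$ reads $\dim V$ linear forms and the coordinates with $a_j\in\Omega$. Its width is at most $(\beta/2+o(1))d$. On the vanishing event that this exceeds $\lfloor\beta d\rfloor$, the learner outputs a constant. Letting $\mathcal R(V)\downarrow\mathcal E_{\rm G}$ proves the bound. The equivalence then follows from Theorem 3.1(2). ∎

*Proof of Corollary 3.3.* By (1), $\rho\to1$ as $\alpha\to\infty$. Fix $\alpha$ with $\arccos(\rho)/\pi<\zeta$.

Take any unit step feature $v=\theta_0x$ and any $L$, and let $\varepsilon$ be so large that $b_0\ge2L$. For every $V\ni v$ and every $F$, each segment $|z|\le L$ either misses $\{F=-1\}$ or lies inside $B'$. Hence
$$\mathcal E_{\rm G}\ge\tfrac12\mathbb P(|\xi|\le L)-C_\rho\|e-v\|,$$
which exceeds $\frac12-\zeta$ for suitable $v$ and $L$.

Now fix $\varepsilon$, and let $\mu$ be the equal mixture of $\mathcal N(\pm\sqrt{1-\sigma^2},\sigma^2)$. Take $\varphi=a\psi(x)$, where $\psi$ is smooth, odd and equal to $1$ on $[\frac12,\infty)$. As $\sigma\to0$, we have $\|\varphi\|\to1$, $\langle e,\varphi\rangle\to1$ and $N(\varphi)\to0$. So the robust error of $\operatorname{sign}\langle\varphi,G\rangle$ tends to $\arccos(\rho)/\pi<\zeta$. ∎

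### B.2 When halfspaces are optimal

*Proof of Theorem 3.2(2).* Let $p=2$ and $e\in V\subset\mathcal F_1$. Then $K_V$ is the Euclidean ball of radius $\varepsilon$. Suppose $\mathbb P(F(G)=-1)=\Phi(b)$. By Gaussian isoperimetry, the sets where positive and negative examples are lost have measures at least $\Phi(b+\varepsilon)$ and $\Phi(\varepsilon-b)$. Since $\eta_h$ increases with $\langle e,G\rangle$, the error is at least that of the threshold $\langle e,G\rangle>b$. So $\mathcal E_{\rm G}=\mathcal E_{\rm lin}$.

Conversely, suppose $\mathcal E_{\rm G}=\mathcal E_{\rm lin}$. By Section A.7, $\ell$ has a minimizer $(\theta,b)$. Its value is below $\frac12$, so $\theta\ne0$ and we may normalize $\|\theta\|_2=1$. Let $\theta'$ be bounded, of unit norm, orthogonal to $\theta$, and zero outside $\{\theta\ne0\}$. Identify $V=\operatorname{span}(\theta x,\theta'x)$ with $\mathbb R^2$.

The support function of $K_V$ is differentiable at $(1,0)$, also when $r=1$. Hence the first coordinate has a unique maximizer $(t,t')$ on $K_V$, namely
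$$t=\varepsilon\|\theta\|_r,\qquad t'=\varepsilon\|\theta\|_r^{1-r}\,\mathbb E\big[\operatorname{sign}(\theta)|\theta|^{r-1}\theta'\big].$$

Bend the boundary to $g_1=b+\sigma\omega(g_2)$, with $\omega\in C_c^\infty$. By uniqueness of the maximizer, positive examples are lost when $g_1\le b+t+\sigma\omega(g_2-t')+o(\sigma)$. Negative examples are lost when $g_1>b-t+\sigma\omega(g_2+t')+o(\sigma)$. Both expansions are uniform in $g_2$.

The derivative of the error at $\sigma=0$ must vanish for every $\omega$. Writing $p_\pm$ for the density of $G$ on the event $Y=\pm1$, we obtain
$$p_+(b+t,z+t')=p_-(b-t,z-t')\qquad\text{for all }z.$$
Equivalently, for some constants $c_\pm$ and with $c=\rho\,\mathbb E[A\theta']/\sqrt{1-\|h_V\|^2}$,
$$\log\Phi(c_++cz)-\log\Phi(c_--cz)=2t'z+\text{const}.$$
The left side grows quadratically unless $c=0$. So $\mathbb E[A\theta']=0$, and then $t'=0$.

This holds for every admissible $\theta'$. Thus both $a$ and $\operatorname{sign}(\theta)|\theta|^{r-1}$ are multiples of $\theta$ on $\{\theta\ne0\}$. If $r\ne2$, then $|\theta|$ is constant there, and so is $|a|$. This is impossible on a set of positive Gaussian measure. ∎

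## C Explicit Regimes

### C.1 Proof of Theorem 4.1

By (1), $\rho^2\le q\le2\alpha/\pi$. We may assume $\rho\le\frac12$, since otherwise the bound is trivial.

Fix $V$ and put $\bar h=\bar\rho\,\Pi_Ve$. Given $Y$, the vector $YG$ has density
$$2\eta_{h_V}(g)=1+\langle\bar h,g\rangle+O_{L^1}(\rho^3)$$
relative to the standard Gaussian. The law $\mathcal N(\bar h,I-\bar h\bar h^\top)$ has the same expansion, because its second-order terms cancel. Both expansions involve only one coordinate, so the constants are absolute. At a cost $O(\rho^3)$ we may therefore assume $G\mid Y\sim\mathcal N(Y\bar h,I-\bar h\bar h^\top)$.

Let
$$\Delta_V=\operatorname{dist}(\bar h,K_V)=\bar\rho\sup_{\varphi\in V,\ \|\varphi\|\le1}\big(\langle e,\varphi\rangle-\lambda N(\varphi)\big)\le\bar\rho.$$
Let $k$ be the point of $K_V$ nearest to $\bar h$. The attack $-Yk$ forces an error of at least $\Phi(-\Delta_V/\sqrt{1-\bar\rho^2})$. Conversely, if $\Delta_V>0$, the sign of the maximizing feature has error at most $\Phi(-\Delta_V)$. If $\Delta_V=0$, a constant classifier does. So $\mathcal R(V)=\Phi(-\Delta_V)+O(\rho^3)$.

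For unit $\varphi$ and $t\ge0$,
$$\Gamma(t\varphi)=\tfrac12+\tfrac12t^2-t\big(\langle e,\varphi\rangle-\lambda N(\varphi)\big).$$
Minimizing over $t$ and $\varphi$ shows that $\sup_V\Delta_V=\bar\rho\|\varphi_\lambda\|$. If this is positive, normalized minimizing sequences approach the supremum. Section A.3 transfers the classifier to dimension $d$. ∎

### C.2 Proof of Proposition 4.2

Let $p=\infty$. By symmetry, take $a>0$. Put $\psi=\operatorname{Iso}(ax+\lambda s)$, which is centered, and
$$H(x)=\int_x^\infty\big(az-\psi(z)\big)\mu(z)\,dz.$$
The residual $ax+\lambda s-\psi$ has nonpositive inner product with each $\mathbf 1_{(x,\infty)}$, and is orthogonal to $\psi$. Hence $H\le\lambda\mu$, with equality on the support of $d\psi$.

On a maximal interval where $\psi$ is constant, $H'=(\psi-ax)\mu$ can change sign only from positive to negative. Also $H\ge0$ at the endpoints, including infinite ones. So $0\le H\le\lambda\mu$ everywhere, and for Lipschitz $g$,
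$$\int(ax-\psi)\,g\,d\mu=\int Hg'\,dx\le\lambda\int|g'|\,d\mu.$$

Write $\psi$ also for the proposed function of $(a,x)$. Integrating over $a$ gives, for all $\varphi\in\mathcal F$,
$$\Gamma(\varphi)\ge\tfrac12\|\varphi-e\|^2+\langle e-\psi,\varphi\rangle=\tfrac12\|\varphi-\psi\|^2+\tfrac12\big(1-\|\psi\|^2\big).$$
Conversely, approximate $\psi$ in $\mathcal H$ by step features $\varphi_n$ with $\operatorname{sign}(a)\,\partial_x\varphi_n\ge0$. Then $N(\varphi_n)=-\langle\operatorname{sign}(a)s,\varphi_n\rangle$. Orthogonality of the residual gives $\Gamma(\varphi_n)\to\frac12(1-\|\psi\|^2)$. Therefore $\varphi_\lambda=\psi$.

In the symmetric case the projection is odd, and so nonnegative on $(0,\infty)$. There the closest nonnegative function is $x\,(a+\lambda s(x)/x)_+$, which is nondecreasing under the stated condition.

For $p=2$, $N^2$ is the Dirichlet form of $\mathsf L$, and $\mathcal F$ is a core for it on $\mathcal H$. So $\varphi_\lambda$ minimizes $\Gamma$ on the form domain. If $\varphi_\lambda\ne0$, the Euler–Lagrange equation is $\varphi_\lambda-t\mathsf L\varphi_\lambda=e$ with $t=\lambda/N(\varphi_\lambda)$. ∎

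### C.3 Proof of Theorem 4.3

Let $v=-s(x)\operatorname{sign}(a)|a|^{r-1}/n_r^{r-1}$. Integration by parts and Hölder's inequality give $\langle v,\varphi\rangle\le N(\varphi)$ on $\mathcal F$. Also $\langle v,e\rangle=n_r$, and the part of $v$ orthogonal to $e$ has squared norm $\nu^2=c_rJ-n_r^2$. Put
$$M(t)=\int_{-\infty}^t\gamma(z)\Phi(\kappa z)\,dz=\frac{\arccos\rho}{2\pi}+\frac{t}{2\sqrt{2\pi}}+\frac{\kappa t^2}{4\pi}+O(|t|^3).$$

*Lower bound.* Let $V\ni e$ and $k=\varepsilon\Pi_Vv\in K_V$. Choose coordinates with first axis $e$ in which $k=(k_1,k_2,0,\dots)$. Then $k_1=\varepsilon n_r$ and $|k_2|\le\varepsilon\nu$.

The value $\mathcal R(V)$ is at least the Bayes error for predicting $Y$ from $G-Yk$. The log-likelihood ratio of this problem is $\Lambda(g_1)-2k_2g_2$, where
$$\Lambda(g_1)=\log\Phi\big(\kappa(k_1+g_1)\big)-\log\Phi\big(\kappa(k_1-g_1)\big)-2k_1g_1.$$
The function $\Lambda$ is odd. Its derivative is at least $\kappa\gamma(\kappa k_1)/\Phi(\kappa k_1)-2k_1$, which is bounded away from zero for small $\varepsilon$. So the Bayes boundary is a graph $g_1=z(g_2)$ with $|z|\le C\varepsilon|g_2|$. Its error is
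$$\int\big[\gamma(g_2+k_2)M(k_1+z)+\gamma(g_2-k_2)M(k_1-z)\big]\,dg_2.$$
Uniformly in $V$, this equals
$$2M(0)+\frac{k_1}{\sqrt{2\pi}}+\frac{\kappa k_1^2}{2\pi}+\int\Big(\frac{\kappa z^2}{2\pi}-\frac{k_2g_2z}{\sqrt{2\pi}}\Big)\gamma(g_2)\,dg_2+O(\varepsilon^3).$$
Completing the square bounds the integral from below by $-k_2^2/(4\kappa)\ge-\varepsilon^2\nu^2/(4\kappa)$.

*Upper bound.* Take a unit $\psi\in\mathcal F$ orthogonal to $e$, and let $\varphi=e\cos t-\psi\sin t$ with $t=O(\varepsilon)$. Since $A\ne0$ almost surely, $N(\varphi)=n_r-t\langle v,\psi\rangle+o(t)$. The robust error of $\operatorname{sign}\langle\varphi,G\rangle$ is $2M(\varepsilon N(\varphi))$, computed with $\rho\cos t$ in place of $\rho$. This equals
$$\frac{\arccos\rho}\pi+\frac{\kappa t^2}{2\pi}+\frac{\varepsilon\big(n_r-t\langle v,\psi\rangle\big)}{\sqrt{2\pi}}+\frac{\kappa\varepsilon^2n_r^2}{2\pi}+o(\varepsilon^2).$$
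Choose $t=\sqrt{\pi/2}\,\varepsilon\langle v,\psi\rangle/\kappa$. Since $\mathcal F$ is dense in $\mathcal H$, $\langle v,\psi\rangle$ can be taken arbitrarily close to $\nu$, which matches the lower bound.

Finally, $\mathcal E_{\rm G}$ is the case $J=1$ by Theorem 3.1(3), and $c_1=c_2=1$. ∎
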